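\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\Large The likelihood order of stable permutations\\
in the random roommates problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\mathbf a)$ be the probability that a given permutation of cycle type
$\mathbf a$ is stable in a uniformly random roommates instance of size $n$.
We prove for every $n$ that these probabilities are ordered lexicographically,
both among the types without fixed points and among the types with exactly
one: at the shortest cycle length where two types differ, the type with more
cycles is strictly more likely to be stable.
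\end{abstract}

\section{Introduction}

In the stable roommates problem \cite{gs}, each of $n$ participants has a
strict ranking of the others. One wants to pair them off so that no two of
them would rather be with each other than with their partners. This is not
always possible, but Tan \cite{tan} showed that there is always a stable
\emph{permutation}, in which cycles of any length are allowed.

Let the rankings be independent and uniformly random. The probability that a
given permutation is stable depends only on its cycle type
$\mathbf a=[1^{a_1},2^{a_2},\ldots]$, where $a_k$ counts the cycles of length
$k$. We call it $P(\mathbf a)$. It vanishes if $a_1\ge2$. Mertens
\cite{mertens} expressed the probability that a stable matching exists as a
signed sum of these numbers, and he computed them for $n\le12$. Here are his
values for $n=12$ and $a_1=a_2=0$, converted to decimals and sorted:
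\[
\begin{array}{lc@{\qquad}lc@{\qquad}lc}
\mathbf a&10^{12}P&\mathbf a&10^{12}P&\mathbf a&10^{12}P\\[1ex]
{[3^4]}&9.032293&[3,9]&9.011049&[5,7]&9.004001\\
{[3^2,6]}&9.018130&[4^3]&9.005405&[6^2]&9.003975\\
{[3,4,5]}&9.011557&[4,8]&9.004449&[12]&9.003971
\end{array}
\]
The numbers are nearly equal, yet no two coincide. What decides which of two
permutations is more likely to be stable?

\begin{theorem}\label{main}
Let $\mathbf a\ne\mathbf b$ be cycle types of the same size $n$ with
$a_1=b_1\le1$, and let $k$ be the smallest index with $a_k\ne b_k$. If
$a_k>b_k$, then $P(\mathbf a)>P(\mathbf b)$.
\end{theorem}

Thus a single $3$-cycle outweighs any number of $4$-cycles. Among permutations
without fixed points, $P$ determines the cycle type, the $n$-cycles are least
likely to be stable, and for even $n$ the matchings are most likely.

Earlier work on $P(\mathbf a)$ for general $n$ is asymptotic. Pittel
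\cite{pittel93} found $P([2^{n/2}])\sim e^{1/2}/(n-1)!!$, and he later gave
bounds and first-order estimates for permutations with odd cycles
\cite{pittel19}. Chin and Michelen \cite{cm} estimated the joint stability of
several matchings to prove that large instances are typically unsolvable. Such
estimates cannot resolve the order. For example, the relative difference
between $P([(n/2)^2])$ and $P([n])$ is at most $n^{-n/2+o(n)}$
(Corollary~\ref{gap}).

The closest result comes from algebraic combinatorics. Ganesh and Nguyen
\cite{gn} recently proved the two-row case of Stembridge's conjecture on
monomial immanants \cite{stembridge}. Applied to the totally nonnegative matrix
$\big(1/(1-x_ix_j)\big)$, it implies that merging two cycles of length at least
three cannot increase $P$. We do not use this result. It gives only a partial
order, and total nonnegativity alone cannot give $P([3,9])>P([4^3])$, as a
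block diagonal matrix with three $4\times4$ blocks of ones shows. The order in
Theorem~\ref{main} is known as cycle lexicographic order. Bernstein
\cite{bernstein} proved, by character theory, that it eventually governs the
random transposition walk within each parity class.

In this paper we derive an exact formula for the effect of merging two cycles,
and we use it to compare different mergers with each other. The only numerical
input is a short table of moments of truncated gamma distributions.

\section{Stable Permutations}

Let every participant rank himself last. A permutation $\pi$ is stable if no
$i$ prefers $\pi(i)$ to $\pi^{-1}(i)$, and if there are no $i\ne j$ such that
$i$ prefers $j$ to $\pi(i)$ and $j$ prefers $i$ to $\pi(j)$.

Put $K(x,y)=1/(1-xy)$ and $\bar x=1-x$. A \emph{field} is a finite product
$G(x)=\prod_j(1-xy_j)$ with $y_j\in[0,1]$, and its \emph{strength} is
$\sum_jy_j$. For a function $F$ of $m$ variables let
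\begin{equation}\label{bracket}
\langle F\rangle_G=\int_{[0,1]^m}F(x)\prod_{i<j}(1-x_ix_j)
\prod_i x_iG(x_i)\,\mathrm d^mx .
\end{equation}
Our building blocks are
\[
C_d=K(z_1,z_2)K(z_2,z_3)\cdots K(z_d,z_1)\quad(d\ge3),\qquad
M=\frac{K(u,v)}{uv}.
\]
We also set $C_2=K(u,v)$, and we let $C_1$ and $C_0$ be the constant $1$ in one
and in no variable. \emph{In a product of blocks, each block has its own
variables.} The integral representation of Pittel and Mertens
\cite[Proposition 3.1]{mertens} then reads
\begin{equation}\label{rep}
P(\mathbf a)=\Big\langle M^{a_2}\prod_{k\ge3}C_k^{a_k}\Big\rangle_G,
\qquad G(x)=(1-x)^{a_1},\quad a_1\le1 .
\end{equation}
Note that a $2$-cycle is represented by $M$; the block $C_2$ is auxiliary.

We write $F\preceq F'$, $F\prec F'$ or $F\simeq F'$ if $\langle F\rangle_G$ is
at most, less than or equal to $\langle F'\rangle_G$ for \emph{every} field
$G$. Two variables are \emph{linked} if $F$ contains the factor $K(x,y)$, which
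cancels the factor $1-xy$ in \eqref{bracket}. To \emph{freeze} variables means
to fix them and integrate over the others first. A frozen variable $y$ adds the
factor $1-xy$ to the field of every $x$ that is not linked to it. Consequently
our three relations are preserved when both sides are multiplied by an almost
everywhere positive function of further variables.

\section{Rungs and Single Variables}

Monotonicity is always meant in the weak sense and in each variable. For a pair
$p=(a,b)$ define
\[
\delta(p)=\tfrac12(a-b)^2(1-ab),\qquad h_p(x)=(1-ax)(1-bx),\qquad
g_p(x)=(x-a)(x-b).
\]
The \emph{rung law} with field $G$ has density proportional to
$ab\,\delta(a,b)G(a)G(b)$ on $[0,1]^2$.

\begin{lemma}\label{rung}
Under a rung law, the expectation of a symmetric increasing function does not
increase when factors are added to the field. In particular, for $x\in[0,1]$,
\[
\E[ab]\le\tfrac9{35},\qquad \E[a^2+b^2]\le\tfrac{207}{245},\qquad
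\E h_p(x)\ge h(x):=1-\tfrac87x+\tfrac9{35}x^2,
\]
with equality if $G=1$.
\end{lemma}

\begin{proof}
On the triangle $a>b$ we have
$\partial_a\partial_b\log\delta=2(a-b)^{-2}-(1-ab)^{-2}\ge0$. Hence
\begin{equation}\label{lattice}
\delta(y_1,y_3)\delta(y_2,y_4)\ge\delta(y_1,y_4)\delta(y_2,y_3)
\qquad(y_1\ge y_2\ge y_3\ge y_4).
\end{equation}
So every rung law, restricted to the triangle, satisfies the lattice condition
of the FKG inequality \cite{fkg,kr}. That inequality says that reweighting by a
decreasing function cannot raise the mean of an increasing function. The values
for $G=1$ follow by integrating polynomials, with $\iint ab\,\delta=7/720$.
\end{proof}

A law on $[0,1]$ is \emph{admissible} if its density is proportional to $xG(x)$
with $G$ decreasing and log-concave. Every field has these two properties.

\begin{lemma}\label{single}
Let $u,v$ be independent with the same admissible law, of mean $\mu$ and
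variance $V$.
\begin{enumerate}
\item[(a)] $\mu\le\frac23$, $\E u^2\le\frac12$, $\E\bar u^2\ge\frac16$ and
$\E h(u)\ge\frac{11}{30}$.
\item[(b)] $\E\delta(u,v)\le V\le\min\{\frac12\mu^2,\frac1{15}\}$.
\item[(c)] If $G$ is a field of strength $S$, then
\[
\frac{(\E h(u))^2}{\E\delta(u,v)}\ge\max\{3,\rho(S)\},\qquad
\rho(S):=\frac{S^2+4.6S+11.1}{7}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The law is a mixture of the densities $2x/t^2$ on $[0,t]$, $t\le1$. This gives
(a), and also $\E u^2\ge\frac98\mu^2$. Therefore
\begin{equation}\label{hlin}
\E h(u)\ge1-\tfrac87\mu+\tfrac{81}{280}\mu^2\ge0.953-0.91\mu,
\end{equation}
where the last difference is a quadratic with negative discriminant.

We use the cut criterion \cite{kn}: if two densities $f_1,f_2$ have the same
mean and $f_1/f_2$ is log-concave, then $\int\phi f_1\le\int\phi f_2$ for
convex $\phi$. (The set $\{f_1\ge f_2\}$ is an interval; subtract from $\phi$
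its chord over that interval.) Comparison with a gamma law of shape $2$ gives
$V\le\mu^2/2$.

Now let $\eta_s$ have density proportional to $xe^{-sx}$ on $[0,1]$, and let
$\mu_s,V_s,D_s$ be its values of $\mu,V,\E\delta$. Choose $s\ge0$ with
$\mu_s=\mu$. Then $V\le V_s$. For any admissible $v$ and $x\in[0,1]$,
\[
\partial_x^2\,\E\delta(x,v)=1-3x\,\E v+2\,\E v^2\ge(1-\tfrac32\E v)^2\ge0 .
\]
Replacing first one variable and then the other thus gives $\E\delta\le D_s$.
In case (c) the function $G(x)e^{Sx}$ is decreasing, so $s\ge S$. By
\eqref{hlin} it remains to prove, for all $s\ge0$,
\begin{equation}\label{onepar}
V_s\le\tfrac1{15},\qquad
T_s:=(0.953-0.91\mu_s)^2/D_s\ge\max\{3,\rho(s)\}.
\end{equation}
For $s\ge8$ we use $\mu_s\le2/s$ and $D_s\le V_s\le2/s^2$, which give
$T_s\ge\frac12(0.953s-1.82)^2>\rho(s)$.

For $s>0$ the moments of $\eta_s$ obey $s\,m_j=(j+1)m_{j-1}-s^2/(e^s-1-s)$, and
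$D_s=m_2-m_1^2-m_1m_3+m_2^2$. This yields the rounded values
{\small
\[
\begin{array}{cccccccccc}
s&0&1&2&3&4&5&6&7&8\\[.5ex]
\mu_s&.6667&.6078&.5443&.4802&.4194&.3649&.3182&.2793&.2473\\
V_s&.0556&.0617&.0645&.0631&.0580&.0507&.0427&.0353&.0289\\
D_s&.0389&.0456&.0499&.0509&.0485&.0436&.0377&.0318&.0265\\
T_s&3.08&3.51&4.19&5.23&6.74&8.84&11.67&15.35&19.98\\
\rho(s)&1.59&2.39&3.47&4.84&6.50&8.44&10.67&13.19&15.99
\end{array}
\]}%
To interpolate, note that a function with second derivative at most $c\ge0$
lies at most $c/8$ below its chord over a unit interval. Also, the logarithm of
a Laplace transform is convex, with a variance as its second derivative.

Since $V_s$ is a Laplace transform divided by $(\int_0^1xe^{-sx}\mathrm dx)^2$,
we have $(-\log V_s)''\le2V_s$. So $V^*=\max_{[0,8]}V_s$ satisfies
$V^*\le0.0646\,e^{V^*/4}$. Starting from $V^*\le\frac14$ we get $V^*\le0.069$
and then $V^*\le0.066$. This proves (b).

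Likewise $(\log T_s)''$ is at most twice the variance of the admissible law
with $G(x)=(0.953-0.91x)e^{-sx}$, hence at most $2/15$. Thus
$T_s\ge3.08\,e^{-1/60}>3$. From $7\rho(s)=(s+2.3)^2+5.81$ we get
$(\log\rho)''\ge-1/(4\cdot5.81)$, so $(\log(T_s/\rho))''<1/5$. The table has
$T_s/\rho(s)>1.03$ in every column, and $\log1.03>1/40$. This proves
\eqref{onepar}.
\end{proof}

\section{A Formula for Merging Two Cycles}

For two pairs $p,q$ let $K(p,q)=\prod_{x\in p,\,y\in q}K(x,y)$. The \emph{ring}
with $k\ge3$ \emph{rungs} $p_i=(u_i,v_i)$ is the block
\[
R_k=\prod_{i=1}^k\tfrac12(u_i-v_i)^2K(p_i,p_{i+1}),\qquad p_{k+1}=p_1 .
\]
If all other variables are frozen, a rung follows a rung law.

\begin{proposition}\label{identity}
Let $k\ge3$ and $\Delta_{k,d}=C_kC_{k+d}-C_{2k+d}$. Then
$\Delta_{k,0}\simeq2R_k$, and for $d\ge1$
\[
\Delta_{k,d}\simeq R_k\prod_{i=1}^dK(z_i,z_{i+1})
\left(1-\frac{g_p(z)\,g_q(z')}{h_p(z')\,h_q(z)}\right),
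\]
where $p,q$ are consecutive rungs, $z=z_1=z_{d+1}$ and $z'=z_d$.
\end{proposition}

\begin{proof}
Let $[p,q]=\det(K(x,y))_{x\in p,\,y\in q}$. Cauchy's determinant formula is
\[
\det K(x_i,y_j)=\prod_{i<j}(x_i-x_j)(y_i-y_j)\prod_{i,j}K(x_i,y_j).
\]
It gives $\prod_i[p_i,p_{i+1}]=2^kR_k$. Each term in the expansion of this
product consists of two strands running around the ring. In the $2^{k-1}$
positive terms they close into two $k$-cycles, and in the $2^{k-1}$ negative
terms they form one $2k$-cycle. The weight in \eqref{bracket} is symmetric, so
the case $d=0$ follows.

For $d\ge1$ replace one factor $[p,q]$ by $\Lambda\prod_{i<d}K(z_i,z_{i+1})$,
where
\[
\Lambda=\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}
\det\big(K(x,y)+\varepsilon K(x,z')K(z,y)\big)_{x\in p,\,y\in q}.
\]
This inserts the path $z_d,\ldots,z_1$ into one of the two strands. There are
now $2^k$ positive terms $C_kC_{k+d}$ and $2^k$ negative terms $C_{2k+d}$. On
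the other hand, $K(z,z')[p,q]-\Lambda$ is the $3\times3$ determinant of $K$
with rows $(p,z)$ and columns $(q,z')$. By Cauchy's formula it equals
$K(z,z')[p,q]\,g_p(z)g_q(z')/\big(h_p(z')h_q(z)\big)$.
\end{proof}

For example, $P([3^2])-P([6])=2\,(7/720)^3$, in agreement with the fractions in
\cite{mertens}.

For $d\ge2$ the last factor in Proposition~\ref{identity} can be negative. The
next lemma shows that its second term is small on average.

\begin{lemma}\label{small}
Fix a field $G$, a pair $o\in[0,1]^2$ and $y\in[0,1]$. Let $p=(a,b)$ and $z$
have joint density proportional to $(a-b)^2h_p(y)h_o(z)\,w$, where
\[
w=abz\,G(a)G(b)G(z)(1-ab)(1-az)(1-bz).
\]
Then $|\E g_p(z)|\le1/11$.
\end{lemma}

\begin{proof}
Let $W=(a-b)^2g_p(z)^2$. Both $W$ and $w$ are symmetric in $a,b,z$. All sums in
this proof run over the three cyclic shifts of these variables. Lagrange
interpolation of $h_o$ at $a,b,z$, evaluated at $1/y$, gives the polynomial
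identity $\sum(a-b)^2g_p(z)h_p(y)h_o(z)=Wg_o(y)$. Hence
\[
\E g_p(z)=\frac{g_o(y)\int Ww}{\int w\sum(a-b)^2h_p(y)h_o(z)} .
\]
For $x\in\{a,b\}$, the product $(1-xy)(1-o_iz)$ is at least $|y-o_i|\,\bar x$
if $y\ge o_i$, and at least $|y-o_i|\,\bar z$ if $y\le o_i$. Depending on the
position of $y$, it follows that $h_p(y)h_o(z)$ is at least $|g_o(y)|$ times
$\bar a\bar b$, $\bar z^2$ or $\frac12(\bar a+\bar b)\bar z$. Put
\[
\Sigma_1=\sum(a-b)^2\bar a\bar b,\qquad \Sigma_2=\sum(a-b)^2\bar z^2 .
\]
Since $\sum(a-b)^2(\bar a+\bar b)\bar z=\Sigma_1+\Sigma_2$, it suffices to show
$11\int Ww\le\int\Sigma_iw$ for $i=1,2$.

By symmetry let $z$ be the smallest variable. Fix it, and substitute
$z+\bar za$ and $z+\bar zb$ for $a$ and $b$. Then $W$ and $\Sigma_i$ become
$\bar z^6$ and $\bar z^4$ times their values at $(a,b,0)$. The weight $w$
becomes $ab\,\psi(a,b)$ with $\psi$ symmetric and decreasing. So it is enough
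to treat such a weight on $[0,1]^2$, with
\[
W=a^2b^2(a-b)^2,\qquad \Sigma_1\ge a^2\bar a+b^2\bar b,\qquad
\Sigma_2=(a-b)^2+a^2\bar b^2+b^2\bar a^2\ge2(a-b)^2 .
\]
The density proportional to $ab(a-b)^2$ also satisfies the lattice condition on
$a\ge b$, and it gives $a^2b^2$ the mean $3/25$. The FKG inequality now yields
$\int Ww\le\frac3{50}\int\Sigma_2w$, which settles $i=2$.

For $i=1$ restrict to $a\ge b$, fix $b$, and put
$f(a)=a^2\bar a+b^2\bar b-11W$. The function $f(a)/a^2$ decreases on $[b,1]$,
so $f$ can only change sign from positive to negative. As $\psi$ is decreasing,
it suffices to check that $\int_b^1af(a)\,\mathrm da\ge0$. This integral is
$\bar b^2/60$ times
\begin{multline*}
3+6b-71b^2+86b^3+33b^4+22b^5+11b^6\\
=\tfrac19(3-7b)^2(3+20b+6b^2)+\tfrac{46}9b^3+\tfrac13b^4+22b^5+11b^6,
\end{multline*}
which is positive.
\end{proof}

\begin{proposition}\label{merge}
For $k\ge3$ and $d\ge0$ we have $\Delta_{k,d}\succ0$ and
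\[
\alpha_d\,R_kC_d\preceq\Delta_{k,d}\preceq\beta_d\,R_kC_d,\qquad
\begin{array}{ccccc}
d&0&1&2&\ge3\\[.5ex]
\alpha_d&2&0&3/4&15/16\\
\beta_d&2&30/11&49/16&17/16
\end{array}
\]
\end{proposition}

\begin{proof}
The case $d=0$ is part of Proposition~\ref{identity}. Otherwise freeze
everything except $p=(a,b)$, $q=(a',b')$, $z$ and $z'$.

\emph{The case $d\ge3$.} Let $\E$ refer to independent triples $(p,z)$ and
$(q,z')$ with laws as in Lemma~\ref{small}. For the first triple, $o$ is the
other neighbor of $p$ in the ring, $y$ is the other neighbor of $z$ in the
cycle, and the field absorbs the remaining frozen variables. The second triple
is defined in the same way. Up to a common factor, the integrals of $R_kC_d$
and of the expression in Proposition~\ref{identity} are
\[
Z=\E[h_p(z')h_q(z)]\qquad\text{and}\qquad Z'=Z-\E g_p(z)\,\E g_q(z').
\]
Given $(q,z)$, the pair $p$ has a rung law and $z'$ has an independent
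admissible law. By Lemmas~\ref{rung} and~\ref{single}(a), and by symmetry,
\begin{equation}\label{cond}
\E[h_p(z')\mid q,z]\ge\tfrac{11}{30},\qquad
\E[h_q(z)\mid p,z']\ge\tfrac{11}{30}.
\end{equation}
Thus $Z\ge(11/30)^2$, and Lemma~\ref{small} gives
$|Z'-Z|\le(30/121)^2Z<Z/16$.

\emph{The case $d=2$.} The same applies with $y=0$, except that there is one
more factor $K(z,z')$. We must compare $Z$ with $\E N$, where
\begin{align*}
N&=\frac{h_p(z')h_q(z)-g_p(z)g_q(z')}{1-zz'}\\
&=(1-aba'b')\bar z\bar z'+h_q(1)(z-abz')+h_p(1)(z'-a'b'z).
\end{align*}
Since $\E N=Z'+\E[zz'N]$, it suffices to show
$-\frac3{16}Z\le\E[zz'N]\le2Z$.

For the lower bound, use $z'-a'b'z\ge-a'b'z\bar z'$ and $h_p(1)\le h_p(z')$.
Conditioning on $(p,z')$, we see that the last term of $N$ contributes at least
\[
-\tfrac14\E[z^2a'b'h_p(z')]\ge
-\tfrac14\cdot\tfrac12\cdot\tfrac9{35}\cdot\tfrac{30}{11}\,Z>-\tfrac3{32}Z .
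\]
The middle term is symmetric to it, and the first is nonnegative.

For the upper bound,
$zz'N\le\big(\frac1{32}+z^2z'h_q(1)\big)+\big(\frac1{32}+zz'^2h_p(1)\big)$.
Put $\omega=\E h_q(1)\in[0,1]$. Using
$h_q(z)\ge\bar z^2+(1-\bar z^2)h_q(1)$, Lemma~\ref{single}(a) and \eqref{cond},
we get
\[
\tfrac1{32}+\E[z^2z'h_q(1)]\le\tfrac1{32}+\tfrac13\omega
\le\tfrac{11}{30}\big(\tfrac16+\tfrac56\omega\big)
\le\tfrac{11}{30}\E h_q(z)\le Z .
\]
The other bracket is bounded in the same way.

\emph{The case $d=1$.} Now $z=z'$. Let $p,q,z$ be independent, with the two
rung laws and the admissible law that the frozen variables induce. We compare
$Z=\E[h_p(z)h_q(z)]$ with $\E N$, where
\[
N=\frac{h_p(z)h_q(z)-g_p(z)g_q(z)}{1-z^2}
=(1-ab)h_q(z)+(1-a'b')h_p(z)-(1-ab)(1-a'b')(1-z^2).
\]
Here $N>0$ almost everywhere, because $|z-x|<1-xz$ for $x,z\in[0,1)$. Let
$H=\E h_p(z)$ and $H'=\E h_q(z)$. Both functions decrease in $z$, so
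$Z\ge HH'$. The numbers $\theta=\E[1-ab]/H$ and $\theta'=\E[1-a'b']/H'$ lie in
$[0,\frac{30}{11}]$. Hence
$\E N/Z\le\theta+\theta'-\frac12\theta\theta'\le\frac{30}{11}$, as one checks
at the corners of the square.
\end{proof}

\section{Shortening a Ring}

A type of size $m$ may contain about $m/(k+1)$ cycles of length $k+1$, and
their combined effect has to be smaller than that of one $k$-cycle. We
therefore show that removing a rung gains a factor that grows linearly with the
length of the accompanying cycle. The rung is first detached from one neighbor,
then replaced by $C_2$, and finally inserted into the cycle.

The first step is a weighted analogue of Kelmans' edge shifting operation
\cite{kelmans}. Let
\[
R_k^+=R_k\cdot\tfrac12(u-v)^2K(p,r)
\]
be a ring with an extra rung $r=(u,v)$ that is linked only to its rung $p$.

\begin{lemma}\label{shift}
$R_{k+1}\preceq R_k^+$ for $k\ge3$.
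\end{lemma}

\begin{proof}
Let $o,p,r,q$ be consecutive rungs of $R_{k+1}$. We obtain $R_k^+$ by replacing
$K(r,q)$ with $K(p,q)$. Sum the difference over all assignments of four values
$y_1\ge y_2\ge y_3\ge y_4$ to the variables of $p$ and $r$. The result is a
nonnegative multiple of
\[
\sum\delta(p)\delta(r)\,\big(K(o,p)-K(o,r)\big)\big(K(q,p)-K(q,r)\big),
\]
where the sum is over the pairings $12|34$, $13|24$ and $14|23$. Since $K$ is
increasing, the first two terms are nonnegative. Both $(y_1,y_4)$ and
$(y_2,y_3)$ lie coordinatewise between $(y_2,y_4)$ and $(y_1,y_3)$. Together
with \eqref{lattice}, this shows that the second term is at least the absolute
value of the third.
\end{proof}

\begin{lemma}\label{insert}
$C_2C_d\preceq C_{d+2}$ for $d\ge0$.
\end{lemma}

\begin{proof}
For $d\le2$ this holds pointwise, since $K\ge1$. For $d\ge3$ we insert the
variables $u,v$ of $C_2$ between neighbors $z,z'$ of $C_d$. Freeze all other
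variables, and let $G$ be the resulting field of $u$ and $v$. We need
\begin{equation}\label{four}
\E[(1-uz)(1-uz')(1-vz)(1-vz')]\le\E[(1-zz')(1-uz')(1-vz)]
\end{equation}
for independent admissible variables. Here $u,v$ have field $G$, mean $\mu$ and
variance $V$. The variable $z$ has field $G(x)/(1-xy)$, where $y$ is its other
neighbor, and similarly for $z'$.

If $z$ has mean $t_0$ and variance $V_0$, then
\[
\mu=t_0-\frac{yV_0}{1-yt_0}\ge t_0-\frac{V_0}{1-t_0}\ge0.7\,t_0 .
\]
The last step uses $V_0\le t_0^2/2$ for $t_0\le\frac13$, and
$V_0\le\frac1{15}$ for $\frac13\le t_0\le\frac23$. Let $t,t'$ be the means of
$z,z'$ after reweighting by $(1-\mu z)(1-\mu z')$. Reweighting lowers the
means, so $t,t'\le\min\{\mu/0.7,\,2/3\}$.

The left side of \eqref{four} equals $\E[((1-\mu z)(1-\mu z')+Vzz')^2]$. Divide
both sides by $\E[(1-\mu z)(1-\mu z')]$. The right side becomes $1-tt'$. Since
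$z/(1-\mu z)\le3$, the left side becomes at most
$(1-\mu t)(1-\mu t')+(2V+9V^2)tt'$. So it suffices to have
\[
\mu/t+\mu/t'\ge1+\mu^2+2V+9V^2 .
\]
The left side is at least $\max\{1.4,3\mu\}$, and the right side is at most
$1.175+\mu^2$. Use the bound $1.4$ for $\mu\le\frac7{15}$ and the bound $3\mu$
for $\frac7{15}\le\mu\le\frac23$.
\end{proof}

The gain in the middle step comes from the strength of the field, which we
bound by integration by parts. Let $F$ be $R_kC_d$ or $R_k^+C_d$, and normalize
the integrand of $\langle F\rangle_G$ to a probability density. Mark some of
the rungs. Let $S$ be the strength of $G$ plus the sum of all unmarked
variables. Let $U$ consist of the variables of $C_d$ and of some unmarked
rungs, and for $x\in U$ let $j_x$ count the marked rungs not linked to $x$.

\begin{lemma}\label{parts}
With the second sum running over the rungs in $U$,
\[
\E S^2\ge\E\sum_{x\in U}\big(2-3x^2-j_x(2.3x-1.5x^2)\big)
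+\E\sum_{(a,b)}2(1-a^2-ab-b^2).
\]
\end{lemma}

\begin{proof}
The density $f$ is a polynomial, so
$\sum_{x\in U}\int\partial_x\big(x(1-x^2)f\big)=0$. We expand by the product
rule and divide by $f$. Each $x\in U$, with its factor $x$ in \eqref{bracket},
contributes $2-4x^2$. The factor $(a-b)^2$ of a rung in $U$ contributes
$2(1-a^2-ab-b^2)$.

Consider a factor $1-xy$ with $x\in U$, where $y$ is an unmarked variable or a
parameter of $G$. It contributes at least $-xy(2-x^2-y^2)/(1-xy)\ge-2xy$. These
terms add up to at least $-S^2+\sum_{x\in U}x^2$.

Finally, a marked rung $p$ not linked to $x$ contributes
$x(1-x^2)h_p'(x)/h_p(x)$. The function $-h_p'(x)/h_p(x)$ is increasing in $p$,
and the field of $p$ contains the factor coming from $x$. Drop all other
factors of that field. By Lemma~\ref{rung}, the conditional mean of this
function is at most $-h'(x)/h(x)$. It remains to check that
$-(1-x^2)h'(x)/h(x)\le2.3-1.5x$, that is,
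\[
40.5-126.5x+120.7x^2-31.5x^3\ge0\qquad(0\le x\le1).
\]
At $x=3/4$ this cubic has value above $0.22$ and slope between $0$ and $1.4$.
Its second derivative exceeds $50$ on $[0,1]$, so its minimum there exceeds
$0.22-1.4^2/100>0$.
\end{proof}

\begin{proposition}\label{shorten}
Let $\kappa_d=\frac27(d+10)$. For $k\ge3$ and $d\ge0$,
\begin{align}
\kappa_d\,R_{k+1}C_d&\preceq R_kC_{d+2},\label{step}\\
(d+6)\,R_3C_d&\preceq C_{d+6}.\label{base}
\end{align}
\end{proposition}

\begin{proof}
Take $F=R_k^+C_d$ and mark $p$ and $r$. Let $U$ consist of the cycle and the
two neighbors of $p$ in the ring. A cycle variable has $j_x=2$ and contributes
$2-4.6x$ in Lemma~\ref{parts}. A rung $(a,b)$ in $U$ has $j_a=j_b=1$. Since
$3.5x^2-2.3x\le1.2x^2$, it contributes at least
\[
6-4.6(a+b)-\big(1.2(a^2+b^2)+2ab\big).
\]
By Lemma~\ref{rung} the last bracket has mean below $1.53$. Thus
$\E[S^2+4.6S]\ge2d+8.94$, and $\E\rho(S)\ge\kappa_d$.

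Now freeze the unmarked variables. Then $p$ and $r$ are independent, and the
field of $r$ has strength $S$. Replacing the rung $r$ by a separate block $C_2$
multiplies the integral over $p$ and $r$ by
\begin{equation}\label{gain}
\frac{\E_p\big[(\E_uh_p(u))^2\big]}{\E_{u,v}\,\delta(u,v)}
\ge\frac{(\E_uh(u))^2}{\E_{u,v}\,\delta(u,v)}\ge\max\{3,\rho(S)\},
\end{equation}
where $u,v$ are independent and admissible with this field. Here we used
Jensen's inequality and Lemmas~\ref{rung} and~\ref{single}(c). Averaging over
the frozen variables gives $\kappa_dR_k^+C_d\preceq R_kC_2C_d$.
Lemmas~\ref{shift} and~\ref{insert} now give \eqref{step}.

For \eqref{base}, take $F=R_3C_d$, mark all three rungs $o,p,r$, and let $U$ be
the cycle. Lemma~\ref{parts} gives $\E[S^2+6.9S]\ge2d$, and so
$\E\rho(S)\ge(\frac43d+11)/7$. With the cycle frozen, the rungs are
independent. Replacing $r$ by a separate $C_2$ gains the factor
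\[
\frac{\E_{o,p}\big[(\E_u[h_o(u)h_p(u)])^2\big]}{\E_{u,v}\,\delta(u,v)}
\ge\frac{(\E_uh(u))^4}{\E_{u,v}\,\delta(u,v)}
\ge\Big(\frac{11}{30}\Big)^2\rho(S).
\]
After that, $p$ is linked only to $o$, and replacing it by $C_2$ gains at least
$3$, as in \eqref{gain}. Replacing $o$ gains at least $15$, by
Lemma~\ref{single}(b). The total gain is at least $6\,\E\rho(S)>d+6$. Finally
$C_2^3C_d\preceq C_{d+6}$ by Lemma~\ref{insert}.
\end{proof}

Combining Propositions~\ref{merge} and~\ref{shorten} shows how close the
probabilities are.

\begin{corollary}\label{gap}
For $3\le k\le n/2$,
\[
0<\frac{P([k,n-k])}{P([n])}-1\le\frac{49}{16n}\prod_{j=4}^k\frac{7}{2(n-2j+10)} .
\]
\end{corollary}

\section{The Order of $P(\mathbf a)$}

We first treat cycles of length at least three. For a partition $\lambda$ write
$C_\lambda=\prod_iC_{\lambda_i}$.

\begin{proposition}\label{long}
Let $\ell\ge3$ and $m\ge2\ell$, put $d=m-2\ell$, and let $\lambda$ be a
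partition of $m$ into parts $\ge\ell$. Then
\begin{equation}\label{A}
C_\lambda-C_m\prec
\begin{cases}
\alpha_{d+2}\,R_{\ell-1}C_{d+2}&\text{if }\ell\ge4,\\
C_m&\text{if }\ell=3.
\end{cases}
\end{equation}
Moreover, let $\nu,\lambda$ be partitions of the same integer into parts
$\ge3$. If their multiplicities first differ at $k$, and $\nu$ has more parts
equal to $k$, then $C_\nu\succ C_\lambda$.
\end{proposition}

\begin{proof}
Call the first assertion $A(m,\ell)$. We begin by deducing the second from it.
Remove the parts $\le k$ of $\lambda$ from both partitions. This leaves
partitions $\nu',\lambda'$ of some $m'\ge2k$, where $\nu'$ has smallest part
$k$ and all parts of $\lambda'$ exceed $k$. We claim that
\[
C_{\nu'}\succeq C_kC_{m'-k}\succ C_{\lambda'} .
\]
The first relation follows by merging cycles, using Proposition~\ref{merge}. So
does the second if $m'<2k+2$, because then $\lambda'=(m')$. Otherwise the
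second follows from $A(m',k+1)$ and the lower bound in
Proposition~\ref{merge}. Multiplying by the removed cycles gives
$C_\nu\succ C_\lambda$.

We prove $A(m,\ell)$ by induction on $m$, and for fixed $m$ by downward
induction on $\ell$. The deduction above orders the partitions of $m$ with
parts $\ge\ell$ using only $A(m',\ell')$ with $m'\le m$ and $\ell'>\ell$. So we
may assume that $\lambda$ is the largest of them, namely
$\lambda=(\ell^t,s)$ with $t\ge1$ and $\ell\le s<2\ell$. Write
$B_j=R_jC_{m-2j}$. The constants of Propositions~\ref{merge} and~\ref{shorten}
satisfy
\begin{equation}\label{const}
\beta_i<\alpha_{i+2}\,\kappa_i<\kappa_i\qquad(i\ge0).
\end{equation}

If $t=1$, then $C_\lambda-C_m\preceq\beta_dB_\ell$. For $\ell\ge4$, \eqref{A}
follows from \eqref{step} and \eqref{const}. For $\ell=3$ it follows from
\eqref{base}.

Let $t\ge2$. By induction and \eqref{base}, every partition $\sigma$ of $d$
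into parts $\ge\ell$ satisfies $C_\sigma\preceq\gamma C_d$, where
\[
\gamma=2\ \ (\ell=3),\qquad\gamma=1\ \ (\ell\ge4,\ d<8),\qquad
\gamma=1+1/d\ \ (\ell\ge4,\ d\ge8).
\]
Merge the $t$ cycles of length $\ell$ one after another. For $1\le j<t$, the
$j$th merger joins lengths $j\ell$ and $\ell$. The decrease is at most
\[
\beta_{(j-1)\ell}\,R_\ell\,C_{(j-1)\ell}\,C_\ell^{t-j-1}C_s
\preceq\gamma\beta_{(j-1)\ell}\,B_\ell .
\]
Then merge the lengths $t\ell$ and $s$. The decrease is at most
$\beta_{m-2s}B_s$. If $s=\ell$, this equals $\frac{17}{16}B_\ell$. If $s>\ell$,
it is at most $B_\ell$, by \eqref{step} and \eqref{const}. Since
$t-1\le d/\ell$, we obtain
\[
C_\lambda-C_m\preceq\gamma\Big(2+\frac{17d}{16\ell}\Big)B_\ell .
\]
For $\ell\ge4$ the coefficient is at most
$2.52+\frac{17}{64}d<\frac{15}{56}(d+10)=\alpha_{d+2}\kappa_d$, and we apply
\eqref{step}. For $\ell=3$ it equals $4+\frac{17}{24}d<d+6$, and we apply
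\eqref{base}.
\end{proof}

Cycles of length two have a much larger effect, so a crude bound suffices.

\begin{lemma}\label{two}
$C_4\prec M^2$, and $2C_m\preceq MC_{m-2}$ for $m\ge5$.
\end{lemma}

\begin{proof}
Let $z,u,v,z'$ be consecutive in $C_m$, $m\ge5$. Turn $u,v$ into a block $M$
and link $z$ to $z'$. With everything but $u,v$ frozen, the ratio of the old
integral to the new one is
\[
(1-zz')\,\frac{\mu_1}{1-\mu_1z}\,\frac{\mu_2}{1-\mu_2z'} .
\]
Here $\mu_1,\mu_2$ are the means of densities proportional to $(1-uz')G(u)$ and
$(1-vz)G(v)$, where the field $G$ absorbs the frozen variables other than
$z,z'$. These densities are decreasing, so $\mu_1,\mu_2\le\frac12$. The ratio
is therefore at most $(1-zz')/\big((2-z)(2-z')\big)\le\frac12$. In the
comparison of $C_4$ with $M^2$, the factor $1-zz'$ is replaced by $zz'$, and
the ratio is less than $1$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
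Both types have the same field in \eqref{rep}, and we may remove their common
factors $M$. If $k\ge3$, Proposition~\ref{long} applies.

If $k=2$, we must show $M^jC_\nu\succ C_\lambda$, where $j\ge1$, all parts are
at least $3$, and both sides have $m\ge4$ variables. For $m=4$ this is
Lemma~\ref{two}. For $m\ge5$, merge the cycles of $\nu$ into one; if $\nu$ is
empty, replace $M^2$ by $C_4$ instead. Then absorb the factors $M$ into this
cycle one at a time. Lemma~\ref{two} gives
\[
M^jC_\nu\succeq MC_{m-2}\succeq2C_m\succ C_\lambda .
\]
The last relation is \eqref{A} with $\ell=3$ if $m\ge6$, and it is trivial if
$m=5$.
\end{proof}

\section{Conclusions and Outlook}

For every $n$, the nonzero probabilities $P(\mathbf a)$ form two strictly
ordered chains, one without and one with a fixed point, and each chain is in
cycle lexicographic order. The reason is that merging a $k$-cycle, $k\ge3$,
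with a cycle at least as long changes $P$ by an integral containing $k$ squared
differences. One further squared difference costs more than the number of
cycles can make up for.

We have not determined how the two chains interleave. That they do can be seen
at $n=12$, where the values in \cite{mertens} give
$P([2^4,4])>P([1,2^4,3])>P([2^3,3^2])$.

All stable permutations of an instance have the same odd cycles \cite{tan}. One
may therefore also ask whether the probability that these are exactly a
prescribed family of cycles, on a fixed set of participants, is ordered
lexicographically. Proposition~\ref{identity} holds for any symmetric weight,
but our estimates use the product form of the field, so this question remains
open.

\end{document}
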